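\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\algo}{\textsc{AudLid}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tv}{T^{\mathrm{ver}}}
\newcommand{\Tl}{T^{\mathrm{lin}}}
\newcommand{\Tm}{T^{\mathrm{mis}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\title{Adapting to Unknown Misspecification:\\
The Sample Complexity of Linear Top-$m$ Identification With a Few Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of the $m$ best among $K$ arms when $d$-dimensional features are available but nothing is known about their accuracy. Exact identification faces two obstacles. Without a bound on the misspecification $\eps$, features cannot improve on the unstructured lower bound. Even with such a bound, the cost can be exponential in $d\eps^2/\Delta^2$, where $\Delta$ is the gap. We show that both obstacles can be overcome if the answer may contain $s$ wrong arms, and we determine the price. For algorithms that must be $\delta$-correct on \emph{every} instance, the minimax sample complexity on instances with $\eps<\Delta/2$ is, up to logarithmic factors,
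\[
\frac{1}{\Delta^2}\left(\frac{K}{s+1}\log\frac1\delta+\min\left\{K,\ d+\frac{K}{s+1}\cdot\frac{d\eps^2}{\Delta^2}\right\}\right),
\]
and the minimum is replaced by $K$ as soon as $\eps\ge\Delta/2$. More generally, we give an arm-by-arm formula for every vector of gaps. It is tight in the worst case over features, up to logarithmic factors and constant rescalings of $s$ and $\eps$, and it is attained by a polynomial-time algorithm that knows neither $\eps$ nor the gaps.
\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly selects one of $K$ arms and observes a noisy version of its unknown mean $\mu^k$. \emph{Top-$m$ identification} asks for the $m$ arms with the largest means \cite{kalyanakrishnan}. In its \emph{fixed-confidence} version, the learner decides when to stop, must be right with probability $1-\delta$, and tries to use few samples.

In applications such as drug screening and recommendation, there are too many arms to test them all, but each comes with a feature vector $\phi_k\in\R^d$. If the means are linear in the features, the sample complexity scales with $d$ instead of $K$ \cite{soare,fiez,reda21a}. Real means are at best within some distance $\eps$ of a linear function, and $\eps$ is rarely known.

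Two negative results limit what can then be done. First, R\'eda, Tirinzoni and Degenne \cite{reda21b} showed that adaptation to $\eps$ is impossible: a learner that is given no bound on it obeys the unstructured lower bound, even on a perfectly linear instance. Second, even if $\eps$ is known, resolving a gap $\Delta$ can require $\min\{K,\exp(\Omega(d\eps^2/\Delta^2))\}$ samples \cite{du,lattimore}. This is the \emph{$\sqrt d$ barrier}: features are only guaranteed to help when $\eps\sqrt d$ is roughly below the gap.

Both results are proved by hiding a single arm. A user who selects thousands of candidates can usually accept a few wrong ones, but cannot vouch for a uniform error bound on a learned representation. We therefore allow $s$ mistakes and require correctness on all instances. We ask how much features of unknown quality can save. Exact identification is the case $s=0$.

\textbf{Contributions.} (1) We prove a lower bound, for every vector of gaps, made of a verification term, a linear term and a misspecification term (Theorem~\ref{th:lower}). (2) We design an algorithm that needs no bound on $\eps$ and matches the three terms, up to logarithmic factors and constant rescalings of $s$ and $\eps$ (Theorem~\ref{th:upper}). The quantity $d\eps^2/\Delta^2$, which is an exponent for exact identification, is now only added to $\log(1/\delta)$. (3) For a uniform gap, we obtain the minimax rate without any rescaling, with a phase transition at exactly $\eps=\Delta/2$ (Corollary~\ref{cor:minimax}). Beyond the $\sqrt d$ barrier, knowing $\eps$ does not improve this rate (Proposition~\ref{prop:known}). (4) We show that an algorithm built for any structure, linear or not, can be made correct on all instances by paying only the verification term, up to logarithmic factors (Theorem~\ref{th:blackbox}).

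\textbf{Related work.} The \textsc{MisLid} algorithm \cite{reda21b} is asymptotically optimal for $s=0$ and known $\eps$. Other works on pure exploration under misspecification \cite{camilleri,zhu,li} have guarantees that degrade with $\eps$, by an amount of order $\eps\sqrt d$ in the worst case.

Our notion of tolerance and the associated gaps are those of Heckel et al.\ \cite{heckel}, who study ranking without features and sample every item. Their bounds also match after rescaling the tolerance. Their lower bound is stated for pairwise comparisons and has no factor $1/(s+1)$ in front of $\log(1/\delta)$. We do not use it, and Theorem~\ref{th:upper} shows that this factor is present in the bandit model. A similar discount appears for aggregate regret in \cite{zhou}.

Two classical arguments give partial results for a uniform gap. Least squares has mean squared bias at most $\eps^2$, so it misplaces $O(K\eps^2/\Delta^2)$ arms, but more samples do not reduce this bias. Learning a halfspace from random arms costs about $dK/((s+1)\Delta^2)$, however small $\eps$ is; see \cite{zhunowak} for active classification under misspecification. The optimal rate multiplies the two gains.

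Several of our tools are borrowed. Separating search from verification is due to Karnin \cite{karnin} in structured bandits, and is the subject of PAC verification \cite{goldwasser}. We simulate equivalence queries by random draws as in \cite{angluin}, and count updates by the perceptron argument \cite{novikoff}. We use the exchange design of \cite{madan} and accept/reject phases in the spirit of \cite{bubeck}. Our lower bound is a direct sum of the near-orthogonal instances of \cite{du,lattimore}.

\section{Setting}

Pulling arm $k\in[K]$ returns an independent Gaussian reward with mean $\mu^k$ and variance $1$, where $\mu\in[0,1]^K$. The learner knows a feature matrix $A=[\phi_1,\dots,\phi_K]^\top\in\R^{K\times d}$. It does not know the \emph{misspecification}
\[
\eps_A(\mu):=\min_{\theta\in\R^d}\|\mu-A\theta\|_\infty .
\]
An algorithm samples arms adaptively, possibly at random, stops at a time $\tau$, and returns a set $\hat S$ of $m$ arms. We write $N^k$ for the number of pulls of arm $k$ until $\tau$. The letters $c,C$ denote positive universal constants that may change from line to line.

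Let $\mu^{(1)}\ge\dots\ge\mu^{(K)}$ be the sorted means, with ties ranked arbitrarily. A \emph{top-$m$ set} is a set of $m$ arms whose means are at least those of all other arms. When it is unique we denote it by $S^\star$. The number of \emph{mistakes} of a set $S$ of size $m$ is the minimum of $|S\setminus S'|$ over top-$m$ sets $S'$. Throughout, $s$ is an integer with $0\le s<\min\{m,K-m\}$, and $0<\delta\le1/8$.

\begin{definition}[$(s,\delta)$-correctness]
An algorithm is $(s,\delta)$-correct if, for \emph{all} $\mu\in[0,1]^K$,
$\P_\mu(\tau<\infty\text{ and $\hat S$ has more than $s$ mistakes})\le\delta$.
\end{definition}

For an integer $0\le r<\min\{m,K-m\}$, define
\[
a_r:=\mu^{(m-r)},\quad b_r:=\mu^{(m+r+1)},\quad \Delta_r:=a_r-b_r,\quad
\Delta_r^k:=\max\{\mu^k,a_r\}-\min\{\mu^k,b_r\}.
\]
For $r=0$ these are the usual Top-$m$ gaps. The $2r+2$ arms of ranks $m-r,\dots,m+r+1$ all have the smallest gap $\Delta_r$. Let
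\[
w_r(x,\eps):=\begin{cases}1&\text{if }x\le2\eps,\\[2pt]
\min\left\{1,\dfrac{d\eps^2}{(r+1)x^2}\right\}&\text{if }x>2\eps,\end{cases}
\]
which is a nondecreasing function of $\eps/x$. Let $D_r$ be a set of $\min\{d,K\}$ arms with the smallest gaps $\Delta^k_r$. When $\Delta_r>0$, our three complexity terms are
\[
\Tv_r:=\frac1{r+1}\sum_{k\in[K]}\frac1{(\Delta_r^k)^2},\qquad
\Tl_r:=\sum_{k\in D_r}\frac1{(\Delta_r^k)^2},\qquad
\Tm_r(\eps):=\sum_{k\in[K]}\frac{w_r(\Delta_r^k,\eps)}{(\Delta_r^k)^2},
\]
and we set
\[
\cC_r(\mu,\eps,\delta):=\Tv_r\log(1/\delta)+\Tl_r+\Tm_r(\eps).
\]

To measure optimality, consider the instances that are at least as well separated as $\mu$,
\[
\mathcal P(\mu):=\{\lambda\in[0,1]^K\mid \lambda^{(i)}\ge\mu^{(i)}\text{ for }i\le m,\ \lambda^{(i)}\le\mu^{(i)}\text{ for }i>m\}.
\]
The minimax sample complexity for the gaps of $\mu$ is
\[
\cN(\mu,\eps):=\sup_{A\in\R^{K\times d}}\ \inf_{\mathfrak A}\ \sup\left\{\E^{\mathfrak A}_\lambda[\tau]\mid\lambda\in\mathcal P(\mu),\ \eps_A(\lambda)\le\eps\right\},
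\]
where $\mathfrak A$ ranges over $(s,\delta)$-correct algorithms and $\sup\emptyset=0$. The algorithm in this infimum may be tuned to $A$, $\mu$ and $\eps$. We call $\mu$ \emph{two-level with gap $\Delta>0$} if $m$ arms have some mean $a$ and all the others have mean $a-\Delta$.

\section{Lower bound for Top-$m$ identification with mistakes}

The first bound holds on every instance, whatever the features.

\begin{lemma}\label{lem:ver}
Suppose that $\Delta_0>0$ and $2s<\min\{m,K-m\}$. Every $(s,\delta)$-correct algorithm satisfies $\E_\mu[\tau]\ge\Tv_{2s}\log(1/\delta)$.
\end{lemma}

For $s=0$ this is the unstructured lower bound \cite{kaufmann}, which underlies the impossibility result of \cite{reda21b}. For larger $s$ it is divided by $2s+1$. It then accounts only for the cost of checking an answer, and the cost of finding one can be much larger.

\begin{theorem}\label{th:lower}
Suppose that $\Delta_0>0$ and $16s<\min\{m,K-m\}$. For all $d\ge1$ and $\eps\ge0$,
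\[
\cN(\mu,\eps)\ \ge\ \frac{c}{\log^2K}\ \cC_{16s}(\mu,\eps,\delta).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. For a uniform gap, the misspecification term arises as follows. About $(\Delta/\eps)^2\log K$ dimensions suffice to hide one group of good arms among $K/s$ groups. With $d$ dimensions we can therefore pose about $d\eps^2/(\Delta^2\log K)$ independent search problems. We share a multiple of $s$ good arms between them, so that the learner has to solve most of the problems.

\subsection{Beyond the $\sqrt d$ barrier, knowing the misspecification does not help}

One might suspect that Theorem~\ref{th:lower} is large only because correctness is required on all instances. This is not so.

\begin{proposition}\label{prop:known}
Let $\mu$ be two-level with gap $\Delta>2\eps$, and suppose that $d\eps^2\ge6\Delta^2\log K$. Then Theorem~\ref{th:lower} remains true for algorithms that are only required to be correct on the instances $\lambda$ with $\eps_A(\lambda)\le\eps$.
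\end{proposition}

Together with Corollary~\ref{cor:minimax} below, this shows that adaptation is free in this regime, up to logarithmic factors. Some condition of this kind is needed: if it is known that $\eps\le c\Delta/\sqrt d$, least squares removes all polynomial dependence on $K$ \cite{lattimore}.

\section{The \algo{} algorithm}

We now present \algo{} (Audited Linear Identification). From here on, except in Appendix~\ref{app:lower}, we fix
\[
r:=\lfloor s/100\rfloor\qquad\text{and}\qquad L:=\log(eK/\Delta_r).
\]
The quantity $L$ appears only in the analysis.

\subsection{Algorithm}

Algorithm~\ref{alg:main} has two parts. A \emph{proposer} pulls arms and emits candidate sets of size $m$. A \emph{certifier}, which ignores the features, decides whether to return a candidate. Every call to a subroutine uses fresh samples.

\begin{algorithm}[t]
\caption{\algo}\label{alg:main}
\begin{algorithmic}
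\REQUIRE Features $A$, size $m$, tolerance $s$, error rate $\delta$
\FOR{$i=1,2,\dots$}
\STATE Run a new copy of \textsc{Propose}, limited to $2^i$ pulls and $2^i$ candidates $S_1,S_2,\dots$
\STATE For each $S_j$: \textbf{if} \textsc{Certify}$(S_j,\,2^i/j^2,\,\delta/(4i^2j^2))$ accepts, \textbf{stop and return} $S_j$
\ENDFOR
\STATE
\STATE \textbf{Procedure} \textsc{Propose}: start with active set $U=[K]$ and accepted set $P=\emptyset$
\FOR{$j=1,2,\dots$}
\STATE $\sigma_j\leftarrow2^{-j}$ and $x\leftarrow$ \textsc{Fit}$(U,\,\sigma_j,\,(r+1)/(2j^2),\,1/(32j^2))$
\STATE $t_j\leftarrow$ the $(m-|P|)$-th largest value of $x$ on $U$
\STATE Emit $S_j\leftarrow P\cup\{\text{the $m-|P|$ arms of $U$ with largest $x^k$}\}$
\STATE Move the arms with $x^k>t_j+4\sigma_j$ from $U$ to $P$ \hfill{\small\textsc{// Accept}}
\STATE Delete the arms with $x^k<t_j-4\sigma_j$ from $U$ \hfill{\small\textsc{// Reject}}
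\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Estimation.} The procedure \textsc{Fit}$(U,\sigma,q,\gamma)$ estimates all but $q$ of the means in $U$ to accuracy $\sigma$. Let $u:=|U|$ and $\ell:=\log(8K/\gamma)$. To \emph{probe} an arm is to average $\lceil256\ell/\sigma^2\rceil$ new pulls of it. We work in the span of $\{\phi_k\}_{k\in U}$, of dimension $d'\le d$. If $u\le2d$, the procedure goes directly to step 3.
\begin{enumerate}
\item Choose $k_1,\dots,k_{2d'}\in U$, repetitions allowed, such that $V:=\sum_i\phi_{k_i}\phi_{k_i}^\top$ satisfies $\|\phi_k\|^2_{V^{-1}}\le2$ for all $k\in U$. Probe them, obtain values $y_i$, and set $\hat\theta:=V^{-1}\sum_iy_i\phi_{k_i}$.
\item Repeat at most $u$ times: draw $k$ uniformly from $U$, probe it and obtain $y$. If $|y-\phi_k^\top\hat\theta|>\sigma/2$, make the \emph{update}
\[
\hat\theta\leftarrow\hat\theta+\frac{\sigma}{16}\,\mathrm{sign}(y-\phi_k^\top\hat\theta)\,V^{-1}\phi_k .
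\]
As soon as $\lceil u\ell/q\rceil$ consecutive draws cause no update, return $x^k=\phi_k^\top\hat\theta$ for all $k\in U$.
\item If nothing has been returned, probe every arm of $U$ and return these values.
\end{enumerate}

\begin{lemma}\label{lem:fit}
\textsc{Fit} always makes at most $3u$ probes. For every $\mu$, with probability at least $1-\gamma$:
\begin{enumerate}
\item[(i)] at most $q$ arms of $U$ have $|x^k-\mu^k|>\sigma$;
\item[(ii)] if $\eps:=\eps_A(\mu)\le\sigma/8$, the number of probes is at most
$C\min\{u,d\}+Cu\min\left\{1,\frac{\ell}{q}\left(1+\frac{d\eps^2}{\sigma^2}\right)\right\}$.
\end{enumerate}
\end{lemma}

The point of the proof is to measure the two errors of least squares in different norms. The noise is small on every arm, so we absorb it into the target of the perceptron. The bias can be of order $\eps\sqrt d$ on some arms, but its squared $V$-norm is at most $2d\eps^2$, and each update removes $c\sigma^2$ from it. Using the true parameter as the target would charge the noise to the perceptron, and the bound would be of order $d/\ell$ updates even for $\eps=0$.

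\textbf{Stopping rule.} An \emph{audit} of a set $W$ takes a threshold $t$, a sign $\zeta\in\{-1,+1\}$ and parameters $n,\ell$. It draws $\lceil8K\ell/(s+1)\rceil$ arms uniformly from $[K]$, with replacement. For each draw that falls in $W$, it pulls the arm until the new rewards $X_1,\dots,X_i$ satisfy
\begin{equation}\label{eq:cross}
\sum_{l\le i}\zeta(X_l-t)\ge\sqrt{2i\log(2n)},
\end{equation}
or until $i=n$. The audit \emph{passes} if it finishes within $n\ell$ pulls in total. Otherwise it is interrupted and \emph{fails}. Arms on the wrong side of $t$ are thus detected because they exhaust the budget.

The procedure \textsc{Certify}$(S,B,\gamma)$ looks for a threshold by bisection. Let $I_n:=\lceil\log_2(2n)\rceil$ and $\ell_n:=3\log(2I_n/\gamma)$. Take the largest integer $n\ge1$ with $2I_nn\ell_n\le B$, and reject if there is none. Start from the interval $[0,1]$ and repeat the following $I_n$ times, with parameters $n,\ell_n$ and with $t$ the current midpoint.
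\begin{itemize}
\item Audit $S$ with sign $+1$. If this fails, keep the lower half of the interval.
\item Otherwise audit $[K]\setminus S$ with sign $-1$. If this fails, keep the upper half. If it passes, accept.
\end{itemize}
If no round accepts, reject.

Call $S$ \emph{clean} if at most $3r$ arms of $S$ have mean less than $a_r$, and at most $3r$ arms outside $S$ have mean greater than $b_r$. Every set with at most $r$ mistakes is clean.

\begin{lemma}\label{lem:certify}
Let $\gamma\le1/32$. \textsc{Certify}$(S,B,\gamma)$ makes at most $B$ pulls. If $S$ has more than $s$ mistakes, it accepts with probability at most $\gamma$. If $\Delta_r>0$, $S$ is clean and $B\ge CL^3\Tv_r\log(1/\gamma)$, it accepts with probability at least $1-\gamma$.
\end{lemma}

\subsection{Sample complexity}

\begin{theorem}\label{th:upper}
\algo{} is $(s,\delta)$-correct. For every feature matrix $A$ and every $\mu$ with $\Delta_r>0$,
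\[
\E_\mu[\tau]\ \le\ CL^6\ \cC_r\big(\mu,\,64\,\eps_A(\mu),\,\delta\big).
\]
Consequently, under the assumptions of Theorem~\ref{th:lower},
\[
\frac{c}{\log^2K}\ \cC_{16s}(\mu,\eps,\delta)\ \le\ \cN(\mu,\eps)\ \le\ CL^6\ \cC_{\lfloor s/100\rfloor}(\mu,64\eps,\delta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The number of arithmetic operations is polynomial in the size of the input and the number of pulls.

The bound can be read arm by arm. An arm with gap $x$ has a full price of $1/x^2$. This price is paid for the $d$ hardest arms and for the arms with $x\lesssim\eps$. Any other arm costs a fraction $\min\{1,d\eps^2/((s+1)x^2)\}$ of it. In addition, every arm costs a fraction $\log(1/\delta)/(s+1)$ for verification. The $\sqrt d$ barrier survives only as the gap below which the first fraction exceeds the second.

\begin{corollary}\label{cor:minimax}
Let $\mu$ be two-level with gap $\Delta$, and let $16s<\min\{m,K-m\}$. Up to factors polynomial in $\log(eK/\Delta)$,
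\[
\cN(\mu,\eps)\ \asymp\ \frac{K\log(1/\delta)}{(s+1)\Delta^2}+\frac1{\Delta^2}\times
\begin{cases}\min\left\{K,\ d+\dfrac{dK\eps^2}{(s+1)\Delta^2}\right\}&\text{if }\eps<\Delta/2,\\[8pt]
K&\text{if }\eps\ge\Delta/2.\end{cases}
\]
\algo{} attains this rate whenever $\eps\notin[\Delta/128,\Delta/2)$.
\end{corollary}

Inside that window, the proof also uses a second proposer, tuned to the two levels. As an illustration, let $\eps=\Delta/200$ and $K=e^{cd}$. Exact identification costs about $K/\Delta^2$ even if $\eps$ is known, by Proposition~\ref{prop:known}. With $s=\alpha K$ mistakes, \algo{} needs about $(d+\log(1/\delta))/(\alpha\Delta^2)$ samples, up to the factor $L^6$. This is polynomial in $d$, and the answer is valid even if the features turn out to be useless.

\textbf{Other structures.} The analysis of the stopping rule does not depend on the proposer.

\begin{theorem}\label{th:blackbox}
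Algorithm~\ref{alg:main} is $(s,\delta)$-correct with any proposer in place of \textsc{Propose}. Suppose that $\Delta_r>0$ and that, with probability at least $7/8$ under $\mu$, one of the first $J$ candidates of the proposer is clean and is emitted within $T$ pulls. Then
\[
\E_\mu[\tau]\le CT+CJ^2L^3\big(L+\log(J/\delta)\big)\,\Tv_r .
\]
\end{theorem}

For example, the proposer can be \textsc{MisLid} with a guessed $\eps$, or a kernel method, run at constant confidence ($J=1$). Its feature-dependent guarantee is kept on the instances where its model is right. The added term is unavoidable by Lemma~\ref{lem:ver}, up to logarithmic factors and the rescaling of $s$.

\section{Discussion}

We have characterized how much features of unknown quality can save in Top-$m$ identification. Both the impossibility of adaptation and the exponential cost beyond the $\sqrt d$ barrier are the endpoint $s=0$ of a polynomial trade-off. When the misspecification term dominates, the product of the numbers of samples and of mistakes is about $dK\eps^2/\Delta^4$.

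The characterization has limits. The verification term is necessary on every instance, but the other two are shown to be necessary only in the worst case over features. For general gaps, the rescaling of $s$ and $\eps$ matters if $\cC_r$ changes abruptly with these parameters. We have not optimized constants or logarithms, and we report no experiments. A formula that is tight for each feature matrix remains open.

\appendix

\section{Lower bound for Top-$m$ identification with mistakes}\label{app:lower}

We may assume that $\E[\tau]<\infty$ on each instance on which we bound it from below. We use the following form of \cite[Lemma 1]{kaufmann}. If $E\subseteq\{\tau<\infty\}$ is determined by the run, $\P_\mu(E)\ge1-\delta$ and $\P_\lambda(E)\le\delta$, then
\begin{equation}\label{eq:com}
\sum_k\E_\mu[N^k](\mu^k-\lambda^k)^2\ \ge\ 2\log\frac1{2.4\delta}\ \ge\ \log\frac1\delta .
\end{equation}
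If $\tau$ can be infinite under $\lambda$, apply that lemma to $\min\{\tau,t\}$ and $E\cap\{\tau\le t\}$, and let $t\to\infty$.

We write each argument for the arms outside $S^\star$. Its \emph{mirror image} exchanges high and low means, $m$ and $K-m$, and each answer with its complement. It gives the same conclusion for the arms of $S^\star$.

\subsection{Proof of Lemma~\ref{lem:ver}}

Let $r=2s$ and $R=2s+1$. Let $F$ be the set of arms of ranks $m-r,\dots,m$, and let $G$ be any set of $R$ arms outside $S^\star$. Obtain $\lambda$ from $\mu$ by raising the arms of $G$ to $a_r$ and lowering those of $F$ by a small $\gamma>0$. Since $\Delta_0>0$, we have $\lambda\in[0,1]^K$, and its unique top-$m$ set is $(S^\star\setminus F)\cup G$.

A set with at most $s$ mistakes for $\mu$ contains at most $s$ arms of $G$, so it has at least $s+1$ mistakes for $\lambda$. Apply \eqref{eq:com}, let $\gamma\to0$, and use $0\le a_r-\mu^k\le\Delta_r^k$ on $G$:
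\begin{equation}\label{eq:group}
\sum_{k\in G}\E_\mu[N^k](\Delta_r^k)^2\ge\log(1/\delta).
\end{equation}
Let $H:=\sum_{k\notin S^\star}(\Delta^k_r)^{-2}$ and $\pi_k:=R(\Delta_r^k)^{-2}/H$ for $k\notin S^\star$. At least $R$ of these arms have the smallest gap, so $\pi_k\le1$. Since also $\sum_k\pi_k=R$, the vector $\pi$ is a convex combination of indicators of sets of size $R$. Averaging \eqref{eq:group} with these weights gives $\sum_{k\notin S^\star}\E_\mu[N^k]\ge(H/R)\log(1/\delta)$. Adding the mirror inequality proves the lemma. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Now let $r=16s$, $R=r+1$, $a=a_r$ and $\cN=\cN(\mu,\eps)$. The term $\Tv_r$ is nonincreasing in $r$. Taking $\mu$ as a column of $A$, Lemma~\ref{lem:ver} gives
\begin{equation}\label{eq:Nver}
\cN\ge\Tv_r\log(1/\delta)\ge\Tv_r .
\end{equation}
Let $h_n$ be the gap $\Delta_r^k$ of the arm of rank $m+n$. Fix $n$ with $R\le n\le K-m$, and write $h=h_n=a-\mu^{(m+n)}$.

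\paragraph{Step 1. A family of instances.} The \emph{pool} consists of the $R+n$ arms of ranks $m-r,\dots,m+n$. Consider an instance that agrees with $\mu$ outside the pool, gives mean $a$ to $R$ pool arms, and gives mean $a-h$ to the other $n$. Any such instance belongs to $\mathcal P(\mu)$ and has a unique top-$m$ set.

Take integers $1\le p\le R$ and $2\le Q\le1+n/R$, and let $g:=\lfloor R/p\rfloor$. Then $R/2\le pg\le R$ and $pQg\le pg+n$. We can therefore choose in the pool disjoint \emph{groups} $G_{i,j}$ of size $g$, for $i\in[p]$ and $j\in[Q]$, together with $R-pg$ further arms. Let $\lambda_0$ give mean $a$ to these further arms, mean $a-h$ to the rest of the pool, and agree with $\mu$ elsewhere. For $z\in[Q]^p$, set
\[
\lambda_z:=\lambda_0+h\sum_{i=1}^p\mathbf 1_{G_{i,z_i}}\in\mathcal P(\mu).
\]
We call $\bigcup_jG_{i,j}$ the $i$-th \emph{block}.

\paragraph{Step 2. Most blocks must be searched.} We claim that an algorithm that is correct on all the $\lambda_z$ satisfies
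\begin{equation}\label{eq:blocks}
\max_z\E_{\lambda_z}[\tau]\ge\frac{pQ}{1024\,h^2}.
\end{equation}
Draw $z$ uniformly. Let $\hat z_i$ index a group of block $i$ that has the most arms in $\hat S$. If $\hat z_i\ne z_i$, then $|G_{i,z_i}\setminus\hat S|+|G_{i,\hat z_i}\cap\hat S|\ge g$. A set with at most $s$ mistakes differs from the top-$m$ set in at most $2s$ arms, so it gets at most $2s/g\le p/4$ blocks wrong. Hence
\begin{equation}\label{eq:avg}
\frac1p\sum_i\P(\hat z_i=z_i)\ge\frac78\cdot\frac34\ge\frac58 .
\end{equation}

Fix $i$ and the other coordinates of $z$. Let $M_i$ be the number of pulls in block $i$, and let $v:=Q/(64h^2)$. Regard the rewards outside block $i$ as internal randomness, and halt the run just before it would make more than $v$ pulls in that block. Let $\P_j$ be the law of the halted run when $z_i=j$. Let $\P_0$ be its law when the whole block has mean $a-h$. No correctness is needed under $\P_0$.

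The groups are disjoint, so the chain rule gives $\sum_j\mathrm{KL}(\P_0,\P_j)\le vh^2/2$. The events $E_j:=\{\tau<\infty,\ M_i\le v,\ \hat z_i=j\}$ are disjoint and determined by the halted run. By the inequalities of Pinsker and Jensen,
\[
\frac1Q\sum_{j=1}^Q\P_j(E_j)\le\frac1Q+\sqrt{\frac{vh^2}{4Q}}\le\frac9{16}.
\]
Thus $\P(\hat z_i=z_i)\le9/16+\P(M_i>v)$. With \eqref{eq:avg}, this gives $\sum_i\P(M_i>v)\ge p/16$. Therefore $\E[\tau]\ge pv/16$, which is \eqref{eq:blocks}.

\paragraph{Step 3. The linear term.} We show that
\begin{equation}\label{eq:lin}
\min\{n,d\}/h_n^2\le C\cN .
\end{equation}
For $d=1$ this follows from \eqref{eq:Nver}, since $\Tv_r\ge\Delta_r^{-2}$. For $d\ge2$, take $p=\min\{R,d-1\}$ and $Q=1+\min\{\lfloor(d-1)/p\rfloor,\lfloor n/R\rfloor\}$. The $\lambda_z$ lie in an affine space of dimension $p(Q-1)\le d-1$, so some $A\in\R^{K\times d}$ makes all of them exactly linear. If $p=d-1$, then $pQ\ge2(d-1)\ge d$. If $p=R$, then $pQ>\min\{d-1,n\}$. In both cases $pQ\ge\min\{n,d\}$, and \eqref{eq:blocks} applies.

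\paragraph{Step 4. The misspecification term.} We show that
\begin{equation}\label{eq:mis}
n\,w_r(h_n,\eps)/h_n^2\le C\cN\log K .
\end{equation}
This is trivial for $\eps=0$. Otherwise take $Q=1+\lfloor n/R\rfloor$, so that $n/R\le Q\le K$.

If $h\le2\eps$, take $p=R$. Every $\lambda_z$ is within $h/2\le\eps$ of the vector $\lambda_0+\frac h2\sum_{i,j}\mathbf 1_{G_{i,j}}$, which we use as a column of $A$. Since $pQ\ge n$, \eqref{eq:blocks} gives \eqref{eq:mis}.

If $h>2\eps$, let $d_0:=\lceil4(h/\eps)^2\log K\rceil\le5(h/\eps)^2\log K$. There are unit vectors $u_1,\dots,u_K\in\R^{d_0}$ with $|u_j^\top u_{j'}|\le\eps/h$ for $j\ne j'$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $K(K-1)e^{-d_0\eps^2/(2h^2)}<1$. There are two cases.
\begin{itemize}
\item Suppose $d\le d_0$. The arms of ranks $m+1,\dots,m+n$ have gaps at most $h$. So the left side of \eqref{eq:mis} is at most $5n\log K/(Rh^2)\le5\Tv_r\log K$, and \eqref{eq:Nver} concludes.
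\item Suppose $d>d_0$. Take $p=\min\{R,\lfloor(d-1)/d_0\rfloor\}\ge\min\{R,d/(2d_0)\}$. The first coordinate of $\phi_k$ is $\lambda_0^k$. It is followed by $p$ slots of $d_0$ coordinates. For $k\in G_{i,j}$, slot $i$ contains $hu_j$. All other entries are zero. The parameter $\theta=(1,u_{z_1},\dots,u_{z_p},0,\dots,0)$ shows that $\eps_A(\lambda_z)\le\eps$. Since $pQ\ge n\,w_r(h,\eps)/(10\log K)$, \eqref{eq:blocks} concludes.
\end{itemize}

\paragraph{Step 5. Summing over ranks.} As $h_1=\dots=h_R$, inequalities \eqref{eq:lin} and \eqref{eq:mis} also hold for $n<R$. Divide them by $n$. Sum the first over $n\le\min\{d,K-m\}$ and the second over $n\le K-m$, then add the mirror inequalities. We obtain $\Tl_r\le C\cN\log K$ and $\Tm_r(\eps)\le C\cN\log^2K$. With \eqref{eq:Nver}, this proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:known}}

By symmetry, assume that $n:=K-m\ge K/2$. Here $h=\Delta$, and the hypothesis gives $d>d_0\ge1$. In this case, Steps 3 and 4 use correctness only on the instances $\lambda_z$, whose misspecification is at most $\eps$. Since all gaps are equal, they already give the terms $\Tl_{16s}$ and $\Tm_{16s}(\eps)$.

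For the verification term, take $Q'=\lfloor n/(2s+1)\rfloor$ disjoint sets $G_j$ of $2s+1$ arms outside $S^\star$. Let $\phi_k=(\mu^k,\Delta u_j)$ for $k\in G_j$ and $\phi_k=(\mu^k,0)$ otherwise, padded with zeros. Then $\eps_A(\mu)=0$. For $\gamma\le\eps$, the alternative used to prove \eqref{eq:group} with $G=G_j$ is within $\eps$ of $A\theta$ for $\theta=(1,u_j)$. So \eqref{eq:group} holds for each $G_j$. Summing over $j$ gives $\E_\mu[\tau]\ge Q'\Delta^{-2}\log(1/\delta)\ge c\,\Tv_{16s}\log(1/\delta)$. \qed

\section{The subroutines of \algo}

From now on, $r=\lfloor s/100\rfloor$, and we write $a,b,\Delta,\Delta^k$ for $a_r,b_r,\Delta_r,\Delta_r^k$.

\subsection{Estimation: proof of Lemma~\ref{lem:fit}}

\paragraph{The design exists.} Start from a basis of the span chosen among the features of $U$, with each vector taken twice. While replacing some $k_i$ by some $k\in U$ multiplies $\det V$ by more than $3/2$, make this replacement. The process ends, and for rational features it does so after polynomially many steps. Fix $k\in U$, and let $\alpha:=\|\phi_k\|_{V^{-1}}^2$, $\alpha_i:=\|\phi_{k_i}\|^2_{V^{-1}}$ and $\beta_i:=\phi_k^\top V^{-1}\phi_{k_i}$. At the end,
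\[
\frac{\det(V+\phi_k\phi_k^\top-\phi_{k_i}\phi_{k_i}^\top)}{\det V}=(1+\alpha)(1-\alpha_i)+\beta_i^2\le\frac32 .
\]
Since $\sum_i\alpha_i=d'$ and $\sum_i\beta_i^2=\alpha$, summing over the $2d'$ indices gives $(1+\alpha)d'+\alpha\le3d'$. Hence $\alpha\le2$. If $d'=0$, the design is empty and all predictions are zero.

Each of the three steps makes at most $u$ probes, which proves the first claim.

\paragraph{A good event.} Write $\mu=A\theta+\eta$ with $\|\eta\|_\infty=\eps$, and project $\theta$ onto the span of the features of $U$. Let $\xi_i:=y_i-\mu^{k_i}$ be the noises of step 1, and define
\[
\theta^\circ:=\theta+V^{-1}\sum_i\xi_i\phi_{k_i}.
\]
Consider the following three events.
\begin{enumerate}
\item[(a)] All probes of steps 2 and 3 are within $\sigma/8$ of the true means. This fails with probability at most $4ue^{-\ell}$.
\item[(b)] $|\phi_k^\top(\theta^\circ-\theta)|\le\sigma/8$ for all $k\in U$. Each of these variables is a centered Gaussian with variance at most $2\sigma^2/(256\ell)$, so this fails with probability at most $2ue^{-\ell}$.
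\item[(c)] Call $k$ \emph{bad} for $\hat\theta$ if $|\phi_k^\top\hat\theta-\mu^k|>\sigma$. No value of $\hat\theta$ with more than $q$ bad arms is followed by $\lceil u\ell/q\rceil$ draws that all avoid them. At most $u$ values are tested, so this fails with probability at most $ue^{-\ell}$.
\end{enumerate}
All three hold with probability at least $1-7Ke^{-\ell}\ge1-\gamma$. Assume that they do.

\paragraph{Proof of (i).} By (a), drawing a bad arm causes an update. By (c), a value returned in step 2 therefore has at most $q$ bad arms. The values returned in step 3 are accurate by (a).

\paragraph{Proof of (ii).} We may assume that $u>2d$. Let $\Phi:=\|\hat\theta-\theta^\circ\|_V^2$. After step 1, we have $\hat\theta-\theta^\circ=V^{-1}\sum_i\eta^{k_i}\phi_{k_i}$. The matrix $(\phi_{k_i}^\top V^{-1}\phi_{k_{i'}})_{i,i'}$ is an orthogonal projection, so initially
\[
\Phi\le\sum_i(\eta^{k_i})^2\le2d\eps^2 .
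\]
Every probe of step 2 satisfies $|y-\phi_k^\top\theta^\circ|\le\sigma/8+\eps+\sigma/8\le3\sigma/8$. At an update with sign $\zeta$, we thus have $\zeta\phi_k^\top(\theta^\circ-\hat\theta)\ge\sigma/8$, and $\Phi$ decreases by at least
\[
2\cdot\frac\sigma{16}\cdot\frac\sigma8-\frac{\sigma^2}{256}\|\phi_k\|^2_{V^{-1}}\ \ge\ \frac{\sigma^2}{128}.
\]
There are therefore at most $256d\eps^2/\sigma^2$ updates.

Let $Z:=(1+256d\eps^2/\sigma^2)\lceil u\ell/q\rceil$. If $Z\le u$, step 2 returns within $Z$ draws. Otherwise steps 2 and 3 make at most $2u$ probes. The total is at most $2d+2\min\{u,Z\}$ in both cases. Finally, $256d\eps^2/\sigma^2\le4d$, so removing the ceiling changes $Z$ by at most $5d$. \qed

\subsection{Stopping rule: proof of Lemma~\ref{lem:certify}}

Write $I=I_n$ and $\ell=\ell_n$. There are at most $2I$ audits, each with at most $n\ell$ pulls, so the budget is respected. Consider one audit, conditionally on the past. Let $Y_1,\dots,Y_D\in[0,n]$ be the numbers of pulls that its draws would require without interruption. They are i.i.d., we have $8\le D(s+1)/(K\ell)\le9$, and the audit passes exactly when $\sum_iY_i\le n\ell$.

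\paragraph{Sets with more than $s$ mistakes.} Let $S'$ be a top-$m$ set. Both $S\setminus S'$ and $S'\setminus S$ have at least $s+1$ arms, and every mean in the first is at most every mean in the second. Whatever $t$ is, either all means in $S\setminus S'$ are at most $t$, or all means in $S'\setminus S$ are at least $t$. For one of the two audits of the round, $W$ therefore contains $s+1$ arms with $\zeta(\mu^k-t)\le0$.

For such an arm, \eqref{eq:cross} holds at a given $i$ with probability at most $1/(2n)$. The arm thus takes $n$ pulls with probability at least $1/2$, and $\P(Y_1=n)\ge(s+1)/(2K)$. This audit passes with probability at most
\[
e^{\ell}\,\E\big[e^{-\sum_iY_i/n}\big]\le\exp\big(\ell-4(1-e^{-1})\ell\big)\le e^{-\ell}.
\]
A union bound over the $I$ rounds bounds the probability of accepting by $\gamma$.

\paragraph{Clean sets.} We have $\Delta^{-2}\le\Tv_r\le K\Delta^{-2}$. For a large enough universal constant $C_0$, every $n\ge n_0:=\lceil C_0L\Tv_r\rceil$ therefore satisfies
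\begin{equation}\label{eq:n}
n/\log(2n)\ge2\cdot10^5\,\Tv_r .
\end{equation}
Since $2I_{n_0}n_0\ell_{n_0}\le CL^3\Tv_r\log(1/\gamma)$, the assumption on $B$ ensures that $n\ge n_0$.

Consider an arm with $g:=\zeta(\mu^k-t)\in(0,1]$. For $i\ge8\log(2n)/g^2$, the right side of \eqref{eq:cross} is at most $ig/2$, so \eqref{eq:cross} fails at $i$ with probability at most $e^{-ig^2/8}$. The expected number of pulls of this arm is thus at most $8\log(2n)/g^2+1+8/g^2\le22\log(2n)/g^2$.

Now consider the audit of $S$ at a threshold $t\le a-\Delta/4$. All but $3r$ arms of $S$ have $\mu^k\ge a$, and these have $g\ge\Delta^k/4$. Using $r\le s/100$ and \eqref{eq:n},
\[
\E\sum_iY_i\le\frac{9\ell}{s+1}\Big(3rn+352\log(2n)\sum_k(\Delta^k)^{-2}\Big)\le0.27\,n\ell+3168\,\ell\log(2n)\,\Tv_r\le0.3\,n\ell .
\]
As $e^y\le1+(e-1)y$ on $[0,1]$, this audit fails with probability at most $\exp(-\ell+0.3(e-1)\ell)\le e^{-\ell/3}$. The same bound holds for the audit of $[K]\setminus S$ at a threshold $t\ge b+\Delta/4$.

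With probability at least $1-2Ie^{-\ell/3}=1-\gamma$, no audit of either kind fails. Each round that does not accept then keeps $[b+\Delta/4,\,a-\Delta/4]$ inside the search interval. This cannot happen $I$ times, because $2^{-I}\le1/(2n)<\Delta/2$. Hence $S$ is accepted. \qed

\section{Correctness and sample complexity analysis}\label{app:upper}

\subsection{Proof of Theorem~\ref{th:blackbox}}

By Lemma~\ref{lem:certify}, the probability of returning a set with more than $s$ mistakes is at most $\sum_{i,j}\delta/(4i^2j^2)\le\delta$.

Iteration $i$ of the outer loop makes at most $3\cdot2^i$ pulls. Let $X:=CJ^2L^3\Tv_r$, with $C\ge1$ the constant of Lemma~\ref{lem:certify}. If
\[
2^i\ge T+X\log(4i^2J^2/\delta),
\]
then iteration $i$ stops with probability at least $1-1/8-1/32\ge3/4$, conditionally on the past. Since $\log(2X)\le C(L+\log J)$, this inequality holds for all $i\ge i_0$, where $2^{i_0}\le C\big(T+X(L+\log(J/\delta))\big)$. Therefore
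\[
\E_\mu[\tau]\le3\sum_{i\le i_0}2^i+3\sum_{i>i_0}2^i4^{-(i-i_0)}\le9\cdot2^{i_0}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{th:upper}}

Correctness follows from Theorem~\ref{th:blackbox}. We analyze one uninterrupted run of \textsc{Propose}, with $\eps=\eps_A(\mu)$. Let $U_j$ be the active set at the start of phase $j$. A phase accepts fewer than $m-|P|$ arms and rejects none of the $m-|P|$ arms with largest $x^k$. So $1\le m-|P|\le|U|$ always holds, and $t_j$ is well defined.

Let $J$ be the first index with $\sigma_J<\Delta/2$. Then $2\le J\le CL$, we have $\Delta\le2\sigma_j$ for $j<J$, and $\Delta\le4\sigma_J$.

\paragraph{Step 1. The good event.} With probability at least $1-\sum_j1/(32j^2)\ge7/8$, the conclusions of Lemma~\ref{lem:fit} hold in all phases. Assume that they do. Let $\mathcal B$ be the set of arms whose estimate is off by more than $\sigma_j$ in some phase $j$. Then $|\mathcal B|\le\sum_j(r+1)/(2j^2)<r+1$, so $|\mathcal B|\le r$.

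\paragraph{Step 2. The thresholds stay near $[b,a]$.} We prove by induction that, for $j\le J$:
\begin{enumerate}
\item[(A$_j$)] outside $\mathcal B$, the arms accepted before phase $j$ have mean greater than $a$, and those rejected before phase $j$ have mean less than $b$;
\item[(B$_j$)] $b-\sigma_j\le t_j\le a+\sigma_j$.
\end{enumerate}
Statement (A$_1$) is vacuous. Assume (A$_j$). If $t_j>a+\sigma_j$, then all arms of $S_j\setminus\mathcal B$ have mean greater than $a$. There are at least $m-r$ of them, which contradicts $a=\mu^{(m-r)}$. If $t_j<b-\sigma_j$, then all arms outside $S_j\cup\mathcal B$ have mean less than $b$. There are at least $K-m-r$ of them, which contradicts $b=\mu^{(m+r+1)}$. This proves (B$_j$).

If $j<J$, an arm $k\notin\mathcal B$ accepted in phase $j$ has $\mu^k>t_j+3\sigma_j\ge b+2\sigma_j\ge a$. Rejections are symmetric, so (A$_{j+1}$) holds.

\paragraph{Step 3. The candidate $S_J$ is clean.} Let $W^+:=\{k\mid\mu^k\ge a\}$ and $W^-:=\{k\mid\mu^k\le b\}$. Suppose that some $i\in W^+\setminus\mathcal B$ is outside $S_J$ while some $k\in W^-\setminus\mathcal B$ is inside. By (A$_J$), both are active in phase $J$. But $x^i\ge a-\sigma_J>b+\sigma_J\ge x^k$, which contradicts the choice of $S_J$. Hence either $W^+\setminus\mathcal B\subseteq S_J$, or $W^-\setminus\mathcal B$ is disjoint from $S_J$.

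In the first case, $|S_J\cap W^+|\ge m-2r$, so at most $2r$ arms of $S_J$ have mean less than $a$. An arm outside $S_J$ with mean greater than $b$ is either in $\mathcal B$ or one of the at most $2r$ arms with mean in $(b,a)$. So $S_J$ is clean. The second case is symmetric.

\paragraph{Step 4. The active sets are small.} Let $K_j:=|\{k\mid\Delta^k\le16\sigma_j\}|$. For $j<J$, an arm $k\in U_{j+1}\setminus\mathcal B$ satisfies $|\mu^k-t_j|\le5\sigma_j$. By (B$_j$), its gap is at most $\Delta+6\sigma_j\le16\sigma_{j+1}$. Moreover $K_1=K$, and $K_j\ge2r+2$ for all $j\le J$. Therefore $|U_j|\le K_j+r\le2K_j$ for $j\le J$.

\paragraph{Step 5. Counting the pulls.} In phase $j\le J$, the parameters of \textsc{Fit} satisfy $\ell\le CL$ and $\ell/q\le CL^3/(r+1)$. A probe costs at most $CL\sigma_j^{-2}$ pulls. We use the bound $3|U_j|$ on the number of probes if $\sigma_j\le8\eps$, and Lemma~\ref{lem:fit}(ii) otherwise. In both cases, phase $j$ makes at most
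\[
CL^4\,\sigma_j^{-2}\left(\min\{K_j,d\}+\frac{K_j}{r+1}+K_j\,w_r(\sigma_j,4\eps)\right)
\]
pulls. Arm $k$ is counted in $K_j$ exactly when $\sigma_j\ge\Delta^k/16$. Over these phases,
\[
\sum_j\sigma_j^{-2}\le C(\Delta^k)^{-2}\qquad\text{and}\qquad w_r(\sigma_j,4\eps)\le w_r(\Delta^k/16,4\eps)=w_r(\Delta^k,64\eps).
\]
Also, $\min\{K_j,d\}$ is the number of arms of $D_r$ that are counted in $K_j$. Exchanging the sums over phases and arms shows that $S_J$ is emitted within
\[
T:=CL^4\big(\Tl_r+\Tv_r+\Tm_r(64\eps)\big)
\]
pulls. Theorem~\ref{th:blackbox} with $J\le CL$ gives the bound on $\E_\mu[\tau]$.

Finally, if $\lambda\in\mathcal P(\mu)$, the gap at each rank is at least as large for $\lambda$ as for $\mu$. Both $L$ and $\cC_r$ are nonincreasing in the gaps, and $\cC_r$ is nondecreasing in $\eps$. This gives the upper bound on $\cN(\mu,\eps)$. The lower bound is Theorem~\ref{th:lower}. \qed

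\subsection{Proof of Corollary~\ref{cor:minimax}}

All gaps of $\mu$ equal $\Delta$ at every tolerance, and both $16s+1$ and $r+1$ are within constant factors of $s+1$. Theorem~\ref{th:lower} therefore gives the lower bound for all $\eps$. Theorem~\ref{th:upper} gives the upper bound when $\eps<\Delta/128$. Since $w_r\le1$, it also gives it when $\eps\ge\Delta/2$, and when $\eps\ge\Delta/128$ and $d>s+1$.

It remains to treat $\Delta/128\le\eps<\Delta/2$ with $d\le s+1$. By Theorem~\ref{th:blackbox}, it suffices to find a set with at most $r$ mistakes, with probability $7/8$, using $CdK\log^2K/((r+1)\Delta^2)$ pulls. Let $t$ be the midpoint of the two levels, and let $\lambda\in\mathcal P(\mu)$ satisfy $\|\lambda-A\theta\|_\infty<\Delta/2$. Its top-$m$ set $S^\star$ is $\{k\mid\phi_k^\top\theta>t\}$.

Draw $\lceil CdK\log K/(r+1)\rceil$ arms uniformly. Label each by comparing the average of $\lceil C\Delta^{-2}\log K\rceil$ pulls with $t$. There are at most $CK\log K$ draws, so all labels are right with probability at least $15/16$. By linear programming, find a set $H=\{k\mid\phi_k^\top\theta'>t\}$ that agrees with the labels.

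By the Sauer--Shelah lemma, there are at most $(K+1)^{d+1}$ sets of this form. Each draw detects a set that differs from $S^\star$ in more than $r$ arms with probability at least $(r+1)/K$. By a union bound, all such sets are detected with probability at least $15/16$. Then $H$ differs from $S^\star$ in at most $r$ arms. Adding or removing at most $r$ arms gives a set of size $m$ that differs from $S^\star$ in at most $2r$ arms, and so has at most $r$ mistakes. \qed

\end{document}
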